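# Inversion of the Chebyshev–Chernoff inequality from a finite window: exact range and exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the moment generating function (MGF) of a random variable is known only on a real interval, where it agrees with the MGF of a sum of $n$ independent identically distributed variables up to an exponentially small relative error. For summands with a regular density and an entire MGF, and for a convex error exponent, we find the exact asymptotics, as $n\to\infty$, of the least possible tail at a large deviation level. The Chernoff bound can be reversed strictly beyond the levels accessible by exponential tilting, up to a critical level past which the tail may vanish. The critical level and the best constant are both determined by a planar obstacle problem. For Gaussian summands and a constant relative error we solve this problem in elliptic functions.

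## 1. Notations. Earlier results. Statement of the problem.

We write $T_\xi(x)=\mathbf P(\xi>x)$ for the right tail of a random variable (r.v.) $\xi$. Ostrovsky and Sirota [9, Sections 4, 5] derive lower bounds for tails from a bilateral estimate

$$e^{\phi_1(\lambda)}\le \mathbf E e^{\lambda\xi}\le e^{\phi_2(\lambda)},\qquad |\lambda|<\lambda_0 .\tag{1.1}$$

Their model example is $\phi_1=(1-\delta^2)\lambda^2/2$, $\phi_2=\lambda^2/2$. The formulation allows a finite *window*, $\lambda_0<\infty$, and this is the case studied here.

The inversions of Bagdasarov and Ostrovskii [2], Theodosopoulos [13], Ostrovsky and Sirota [9], and Zhang and Zhou [15] tilt the law with a parameter taken inside the window. So does the Gärtner–Ellis theorem. This method reaches only the levels which are means of such tilted laws, and it loses the factor in front of the exponential. Theorems which recover that factor, such as those of Chaganty and Sethuraman [5], assume estimates of the MGF at complex points.

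In the opposite direction, Polyanskiy and Wu [10] showed that a law on $[-A,A]$ can match the Gaussian MGF on the unit disc with an error whose logarithm has order $-A^2\ln A$, and that this order is optimal. Thus a bounded variable can imitate the Gaussian law much better than its truncation does.

**Up to which level does a bilateral estimate on a finite window bound the tail from below, and what is the best bound?**

We answer this in the large deviation scaling. Let $X$ be a mean zero r.v. with density $p$. Put $\Theta(z)=\mathbf Ee^{zX}$ and $\phi(s)=\ln\Theta(s)$, and let $I=\phi^*$ be the Young–Fenchel transform. Fix a window $W=[-b,b]$, $b>0$, and a function $\psi$ on $W$. The following conditions are assumed throughout.

**(A)** For each real $s$ the function $e^{sx}p(x)$ has bounded variation on $\mathbb R$, and $s^2\phi''(s)\to\infty$ as $|s|\to\infty$.

**(B)** The function $\psi$ is continuous and convex, and $\psi<\phi$ on $W$.

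Condition (A) holds, for instance, for densities proportional to $\exp(-|x|^q)$, $q>1$. The main example for (B) is $\psi=\phi-a$ with $a>0$, which corresponds to the relative error $e^{-an}$.

**Definition 1.1.** The class $\mathcal C_n$ consists of all r.v. $\xi$ such that

$$\left|\mathbf Ee^{s\xi}-e^{n\phi(s)}\right|\le e^{n\psi(s)},\qquad s\in W.\tag{1.2}$$

Nothing else is required of $\xi$. In particular, its MGF may be infinite outside $W$.

**We construct a number $\lambda_+>b$ and a function $Y$ such that, for $0<\lambda<\lambda_+$ and $x=\phi'(\lambda)$,**

$$\inf_{\xi\in\mathcal C_n}T_\xi(nx)\sim\frac{\kappa}{e^\kappa-1}\cdot\frac{e^{-n\phi^*(x)}}{\lambda\sqrt{2\pi n\phi''(\lambda)}},\qquad \kappa=\frac{2\pi\lambda}{Y(\lambda)},\qquad n\to\infty .$$

**For $\lambda>\lambda_+$ the infimum is zero for all large $n$.**

Let $S_n$ be the sum of $n$ independent copies of $X$, and let $\nu$ and $p_n$ be the law and the density of $S_n/n$. Positive constants $c,C$ do not depend on $n$ or $\xi$, and $n$ is always sufficiently large. By (A), $\Theta$ is entire and

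$$|\Theta(s+it)|\le\Theta(s)\min(1,C/|t|)\tag{1.3}$$

locally uniformly in $s$. The tilted density of $S_n-n\phi'(s)$ is

$$q_{n,s}(\tau)=n^{-1}e^{n(sx-\phi(s))}p_n(x),\qquad x=\phi'(s)+\tau/n .$$

The local limit theorem for densities shows that $\sqrt n\,q_{n,s}(\tau)$ is bounded in $(n,\tau)$ and tends to $(2\pi\phi''(s))^{-1/2}$ for fixed $\tau$. By (1.3), both assertions hold locally uniformly in $s$. This gives the classical formulas (cf. [12], [3])

$$p_n(x)\sim\sqrt{\frac{n}{2\pi\phi''(s)}}\;e^{-nI(x)},\qquad T_{S_n}(nx)\sim\frac{p_n(x)}{ns},\qquad x=\phi'(s).\tag{1.4}$$

The first holds locally uniformly in $s$, and the second for fixed $s>0$.

## 2. Auxiliary facts from potential theory and complex analysis.

We write $z=s+it$. A function of $s$, such as $\phi$, is also regarded as a function on $\mathbb C$ which does not depend on $t$.

**Definition 2.1.** A subharmonic function $v$ on $\mathbb C$ is *admissible* if $v\le\phi$ on $\mathbb C$ and $v\le\psi$ on $W$. Put

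$$u=\sup\{v:\ v\text{ is admissible}\},\qquad \Omega=\{u<\phi\}.\tag{2.1}$$

With $M=\max_W(\phi-\psi)$, the function $\phi-M$ is admissible. Hence $\phi-M\le u\le\phi$.

**Lemma 2.1.**

**A.** The function $u$ is admissible, $\Omega$ is open, and $u$ is harmonic in $\Omega\setminus W$.

**B.** There is a finite continuous function $Y\ge0$ with $\Omega=\{|t|<Y(s)\}$. The set $\{Y>0\}$ is a bounded open interval $(\lambda_-,\lambda_+)$ containing $W$.

**C.** Let $u_{b'}$ and $\Omega_{b'}$ correspond to the window $[-b',b']$, $b'<b$. Every compact subset of $\Omega$ lies in some $\Omega_{b'}$.

**Proof.** We use standard facts from [11]. One of them is that a segment is non-thin at its endpoints: the value of a subharmonic function at an endpoint equals its upper limit along the segment. The argument for the continuity of $Y$ is modelled on the treatment of the dam problem, see [6].

**A.** The upper regularization $u^*$ is subharmonic and $u^*\le\phi$. Solve the Dirichlet problem in a large disc slit along $W$, with data $\phi$ on the circle and $\psi$ on $W$. The solution is continuous on the closed disc and majorizes every admissible function there. Thus $u^*\le\psi$ on $W$, and $u=u^*$.

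Each point of $\Omega\setminus W$ is the centre of a closed disc which misses $W$ and on which $\max u<\min\phi$. The Poisson modification of $u$ in this disc is admissible, so it equals $u$.

**B.** The gluing theorem [11, Theorem 2.4.5] and the maximality of $u$ give the following principle.

*(G) Let $O$ be open and disjoint from $W$. If $v\le\phi$ is subharmonic in $O$ and $\limsup v\le u$ at each finite boundary point of $O$, then $v\le u$ in $O$.*

Clearly $u(\bar z)=u(z)$. Applying (G) to $v(z)=u(\bar z+2ih)$ in $\{t>h\}$, $h>0$, we see that $u$ is nondecreasing in $|t|$. So $\Omega=\{|t|<Y(s)\}$ for a lower semicontinuous function $Y$ with values in $[0,\infty]$, and $Y>0$ on $W$.

For large real $|\lambda|$, condition (A) makes $\phi-4M|z-\lambda|^2/\lambda^2$ subharmonic in the disc $|z-\lambda|<|\lambda|/2$. Then (G) gives $Y(\lambda)=0$. If $Y(\lambda)=0$ for some $\lambda>b$, then (G) with $v=\phi$ in $\{s>\lambda\}$ gives $Y=0$ on $[\lambda,\infty)$. The same holds on the left. This proves the assertion about $\{Y>0\}$.

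Next let $s_1<s_2$, $l=s_2-s_1$, and $\max(Y(s_1),Y(s_2))\le y<\infty$. We claim that

$$Y\le y+d\ \text{ on }[s_1,s_2],\qquad\text{where } d=\Big(12Ml\big/\min_{[s_1,s_2]}\phi''\Big)^{1/3}.\tag{2.2}$$

In the half-strip $s_1<s<s_2$, $t>y$, put

$$w=2Md^{-3}\tau^3\cos\frac{s-s_1}{l},\qquad \tau=(y+d-t)_+ .$$

Then $w\ge0$, and $w\ge M$ on the base. Since $6\tau-\tau^3/l^2\le6l$, we have $\Delta w\le\phi''$. Now (G), applied to $\phi-w$, proves (2.2). Taking $s_1=\lambda_-$ and $s_2=\lambda_+$, we find that $Y$ is bounded.

It remains to prove upper semicontinuity. Suppose that $Y(\lambda)<y<\limsup_{s\downarrow\lambda}Y(s)$; the left side is treated in the same way. By (2.2), the points $s>\lambda$ with $Y(s)\le y$ cannot accumulate at $\lambda$. So $u$ is harmonic in a rectangle $(\lambda,\lambda+\eta)\times(Y(\lambda),y)$.

Let $\ell$ be the tangent to $\phi$ at $\lambda$, and let $z_0$ lie on the left side of the rectangle. The subharmonic function $u-\ell$ vanishes at $z_0$ and is at most $Cr^2$ in the disc $|z-z_0|<2r$. Hence the mean of $|u-\ell|$ over that disc is at most $2Cr^2$. The mean value property in $|z-z_0-r|<r$ gives $(u-\ell)(z_0+r)=O(r^2)$, locally uniformly along the open side.

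By Schwarz reflection, $u-\ell$ extends harmonically across this side with zero Cauchy data. Therefore $u=\ell$ in the rectangle, and then in the connected set $\Omega\cap\{t>0\}$. Take $s\ne\lambda$ in $(\lambda_-,\lambda_+)$. Non-thinness gives $u(s+iY(s))=\ell(s)<\phi(s)$, contrary to the definition of $Y$.

**C.** As $b'\uparrow b$, the functions $u_{b'}$ decrease to a subharmonic function which lies between $u$ and $\phi$. It is at most $\psi$ on $(-b,b)$, and by non-thinness on $W$. So it equals $u$, and the open sets $\Omega_{b'}$ increase to $\Omega$. Q.E.D.

We also need two known results.

**Proposition 2.2** (Graham and Vaaler [7]). Let $\lambda,y>0$ and $h=2\pi/y$. There is a real continuous integrable function $L(\tau)=\int_{-y}^y\hat L(t)e^{it\tau}dt$, with $\hat L$ bounded, such that

$$L(\tau)\le e^{-\lambda\tau}\mathbf 1_{\{\tau>0\}},\qquad \int_{\mathbb R} L=\frac h{e^{\lambda h}-1}.$$

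**Proposition 2.3** (Hörmander). Let $\Phi$ be subharmonic on $\mathbb C$, with $\Delta\Phi\ge8$ within some positive distance of the support of a function $g$. If $\iint|g|^2e^{-\Phi}<\infty$, then $\bar\partial H=g$ has a solution with

$$\iint|H|^2e^{-\Phi}\le\iint|g|^2e^{-\Phi}.$$

For smooth $\Phi$ with $\Delta\Phi>0$ this is contained in [8, Lemma 4.4.1]. In general, apply that lemma to decreasing mollifications of $\Phi$, increased by $|z|^2/j$, and take a weak limit as $j\to\infty$.

## 3. Main result: the exact lower bound for the tail.

**Theorem 3.1.** Assume (A) and (B). Let $\lambda>0$ and $x_0=\phi'(\lambda)$.

**A.** If $\lambda<\lambda_+$, then

$$\lim_{n\to\infty}\ \inf_{\xi\in\mathcal C_n}\frac{T_\xi(nx_0)}{T_{S_n}(nx_0)}=\frac\kappa{e^\kappa-1},\qquad\kappa=\frac{2\pi\lambda}{Y(\lambda)}.\tag{3.1}$$

**B.** If $\lambda=\lambda_+$, the limit is $0$.

**C.** If $\lambda>\lambda_+$, then for all large $n$ there is a bounded $\xi\in\mathcal C_n$ with $T_\xi(nx_0)=0$.

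In this section we prove the lower bound in (3.1). The remaining assertions are proved in Section 4.

**Preview.** One would like to continue (1.2) analytically from $W$ into $\Omega$, but the MGF of $\xi$ need not exist there. Instead we approximate $e^{nzx/2}$, $z\in\Omega$, by a sum $Q$ of exponentials with exponents from the window, and apply (1.2) to $Q^2$. As in the Chebyshev–Markov–Stieltjes inequalities, positivity of $|Q|^2$ controls the unknown distant mass. The last step is the one used in [7] for the Wiener–Ikehara theorem, where the function $\kappa/(e^\kappa-1)$ also appears.

For later use we work under the weaker hypothesis

$$\left|\mathbf Ee^{s\xi}-e^{n\phi(s)}\right|\le n\,e^{n\psi(s)},\qquad s\in W.\tag{3.2}$$

Let $\mu$ be the law of $\xi/n$, and put

$$e_z(x)=\exp\tfrac n2\big(zx-\phi(\operatorname{Re}z)\big),\qquad J=[x_0-n^{-1/4},\,x_0+n^{-1/4}].$$

Each $e_z$ is a unit vector of $L^2(\nu)$.

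**Lemma 3.2.** Let $0<y<Y(\lambda)$. Uniformly in $z=\lambda+it$ with $|t|\le y$, and in $\xi$ satisfying (3.2),

$$\int_Je_z^2\,d(\mu-\nu)=O\big(e^{-n^{1/4}}\big).\tag{3.3}$$

**Proof.** *1. Approximation in the mean.* By Lemma 2.1.C and upper semicontinuity, there are $b'<b$ and $\varepsilon>0$ such that $u_{b'}(z)\le\phi(\lambda)-6\varepsilon$ for all these $z$. Let $\mathcal U$ be the unit ball of the complex space $L^2(\nu)$. Let $\mathcal B$ be the set of finite sums

$$\sum_jc_j\exp\tfrac n2\big(s_jx-\psi(s_j)\big),\qquad s_j\in[-b',b'],\quad \sum_j|c_j|\le1 .$$

Suppose that $f\in L^2(\nu)$ satisfies $|\int fQ\,d\nu|\le1$ for all $Q\in\mathcal B+\mathcal U$. Then the function

$$\zeta\mapsto\frac2n\ln\Big|\int f(x)e^{n\zeta x/2}\,d\nu(x)\Big|$$

is admissible for the window $[-b',b']$, or is identically $-\infty$. Therefore $|\int fe_z\,d\nu|\le e^{-3\varepsilon n}$. By the Hahn–Banach theorem, $e^{3\varepsilon n}e_z$ lies in the closure of the convex balanced set $\mathcal B+\mathcal U$. So there is a function $Q$ with

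$$Q\in e^{-3\varepsilon n}\mathcal B,\qquad\|Q-e_z\|_{L^2(\nu)}\le2e^{-3\varepsilon n}.\tag{3.4}$$

*2. Use of the hypothesis.* Put $\varrho(x)=\cosh(\sqrt n(x-x_0))$ and expand $Q^2$ and $|Q|^2\varrho$ into exponentials $e^{nsx}$. The values of $s$ which occur are $(s_j+s_l)/2$ and $(s_j+s_l)/2\pm n^{-1/2}$, and all of them lie in $W$. Convexity and uniform continuity of $\psi$ give

$$\psi(s)\le\tfrac12\big(\psi(s_j)+\psi(s_l)\big)+o(1).$$

Hence (3.2) implies

$$\Big|\int Q^2\,d(\mu-\nu)\Big|+\Big|\int|Q|^2\varrho\,d(\mu-\nu)\Big|\le e^{-6\varepsilon n+o(n)}.\tag{3.5}$$

*3. Localization.* Taylor's formula for $\phi$ at $\lambda$ gives $\int|e_z|^2\varrho\,d\nu\le C$. Estimating term by term, we also have $\int|Q-e_z|^2e^{n|x-x_0|}d\nu\le e^{Cn}$. Hölder's inequality and (3.4) then yield

$$\int|Q-e_z|^2\varrho\,d\nu\le\big(4e^{-6\varepsilon n}\big)^{1-1/\sqrt n}e^{C\sqrt n}\to0 .$$

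Together with (3.5), this shows that $\int|Q|^2\varrho\,d(\mu+\nu)\le C$. Consequently

$$\int|Q|^2d(\mu+\nu)\le C,\qquad\int_{\mathbb R\setminus J}|Q|^2d(\mu+\nu)\le Ce^{-n^{1/4}}.\tag{3.6}$$

*4. Uniform approximation on $J$.* Put $g=Q/e_z-1$. By (1.4), $|e_z|^2p_n\ge e^{-C\sqrt n}$ on $J$. So the norm of $g$ in $L^2(J,dx)$ is at most $e^{-3\varepsilon n+o(n)}$. Moreover, $|g^{(m)}|\le(Cn)^me^{Cn}$ on $J$, with $C$ independent of $m\ge1$.

Fix $m$ so large that, on every subinterval of $J$ of length $d=e^{-2\varepsilon n}$, the function $g$ differs from its Taylor polynomial of degree $m-1$ by at most $e^{-2\varepsilon n}$. On such a subinterval, the maximum modulus of the polynomial is at most $C_md^{-1/2}$ times its $L^2$ norm. Hence $|g|\le e^{-\varepsilon n}$ on $J$, and so

$$|Q^2-e_z^2|\le Ce^{-\varepsilon n}|Q|^2\quad\text{on }J.$$

Combining this with (3.5) and (3.6) gives (3.3). Q.E.D.

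**Proof of the lower bound in (3.1).** Take $0<y<Y(\lambda)$ and the function $L$ of Proposition 2.2. Since $e_\lambda^2(x)=e^{nI(x_0)}e^{n\lambda(x-x_0)}$,

$$e^{nI(x_0)}T_\xi(nx_0)\ge\int_JL(n(x-x_0))\,e_\lambda^2\,d\mu=\int_{-y}^y\hat L(t)e^{-itnx_0}\int_Je_{\lambda+it}^2\,d\mu\,dt .$$

By Lemma 3.2, replacing $\mu$ by $\nu$ changes the right side by $O(e^{-n^{1/4}})$. After this replacement it equals, by dominated convergence,

$$\int_{|\tau|\le n^{3/4}}L(\tau)q_{n,\lambda}(\tau)\,d\tau=\frac{1+o(1)}{\sqrt{2\pi n\phi''(\lambda)}}\cdot\frac h{e^{\lambda h}-1},\qquad h=\frac{2\pi}y .$$

Compare with (1.4) and let $y\uparrow Y(\lambda)$. Q.E.D.

## 4. Main result. Construction of the extremal examples.

We first perturb $p_n$ in the desired way, ignoring (1.2). We then restore (1.2) by an exponentially small relative change of the density. The use of Hörmander's estimate with a subharmonic envelope as weight comes from the theory of Bergman kernels [1], [4].

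Fix $\alpha<\lambda_-$ and $\beta>\lambda_+$, and put

$$\Sigma=[\phi'(\alpha),\phi'(\beta)],\qquad\tilde\phi(s)=\max_{x\in\Sigma}(sx-I(x)).$$

Thus $\tilde\phi=\phi$ on $[\alpha,\beta]$, and $\tilde\phi$ follows the tangents to $\phi$ outside this interval. The function $\tilde u=u+\tilde\phi-\phi$ equals $u$ for $\alpha<s<\beta$ and equals $\tilde\phi$ for $s\notin[\lambda_-,\lambda_+]$. So it is subharmonic, and $\tilde u\le\tilde\phi$.

We call $G(z)=\int e^{nzx}f(x)\,dx$ the *transform* of $f$. Plancherel's formula reads

$$\int_{\mathbb R}|G(z)|^2(1+|z|^2)\,dt=\frac{2\pi}n\int e^{2nsx}\big(|f|^2+n^{-2}|f'|^2\big)dx.\tag{4.1}$$

**Lemma 4.1.** Let $\chi:\mathbb C\to[0,1]$ be smooth, with bounded gradient, and let $\chi=0$ on $\Omega$. Suppose that the support of $\nabla\chi$ is at a positive distance from $\Omega\cup\{s\le\alpha\}\cup\{s\ge\beta\}$. Let $f_n$ be real functions whose transforms $G_n$ converge absolutely everywhere and satisfy, for some $\varepsilon>0$,

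$$\iint_{\{\chi<1\}}|G_n|^2(1+|z|^2)e^{-2n\tilde\phi}\le e^{-4\varepsilon n}.\tag{4.2}$$

Then there are real functions $g_n$, supported in $\Sigma$, such that $|g_n|\le e^{-\varepsilon n}p_n$ and

$$\Big|\int e^{nsx}(f_n+g_n)\,dx\Big|\le s^2e^{n(\psi(s)-\varepsilon)},\qquad s\in W.\tag{4.3}$$

In particular, if $p_n+f_n+g_n\ge0$, then it is the density of $\xi/n$ for some $\xi\in\mathcal C_n$. Its total mass is one by (4.3) at $s=0$.

**Proof.** Take a smooth probability density $\omega$ on $\mathbb C$ with compact support in $\{\lambda_+<s<\beta\}$. Its potential $U=\omega*\ln|\cdot|$ differs from $\ln(1+|z|)$ by a bounded function. Put

$$\Phi=2n\tilde u+4\ln|z|-6U .$$

Near the supports of $\omega$ and $\nabla\chi$ we have $\Delta\tilde u=\phi''\ge c$. So for large $n$ the weight $\Phi$ is subharmonic, and Proposition 2.3 applies to $G_n\bar\partial\chi$. This function vanishes where $\chi=1$ and in a neighbourhood of $0$. By (4.2), we obtain $H$ with $\bar\partial H=G_n\bar\partial\chi$ and

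$$\iint|H|^2e^{-2n\tilde u}\,\frac{(1+|z|)^6}{|z|^4}\le Ce^{-4\varepsilon n}.\tag{4.4}$$

The function $F=\chi G_n-H$ is entire, and $F=-H$ in $\Omega$. Convergence of (4.4) at the origin shows that $F/z^2$ is entire too.

By upper semicontinuity and compactness, there is $r>0$ such that, for every $s\in W$, the disc $|z-s|<r$ lies in $\Omega$ and $u\le\psi(s)+\varepsilon/2$ on it. The mean value inequality for $|F/z^2|^2$ gives

$$|F(s)|\le Cs^2e^{n(\psi(s)-3\varepsilon/2)},\qquad s\in W.\tag{4.5}$$

Now consider the entire function $D=F-G_n=-(1-\chi)G_n-H$. By (4.2) and (4.4),

$$\iint|D|^2(1+|z|^2)e^{-2n\tilde\phi}\le Ce^{-4\varepsilon n}.\tag{4.6}$$

Thus $D$ is integrable over vertical strips. By the mean value inequality, it is integrable on vertical lines and tends to zero as $|t|\to\infty$, locally uniformly in $s$. By Cauchy's theorem, the continuous function

$$g(x)=\frac n{2\pi}\int_{\mathbb R}D(s+it)e^{-n(s+it)x}\,dt$$

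does not depend on $s$. Average over $s\in[\sigma,\sigma+1/n]$ and apply the Cauchy–Schwarz inequality with (4.6). Since $\tilde\phi$ is Lipschitz,

$$|g(x)|\le Cn^{3/2}e^{-2\varepsilon n}e^{|x|}e^{n(\tilde\phi(\sigma)-\sigma x)}\qquad\text{for every real }\sigma .$$

Taking the infimum over $\sigma$, we find that $g=0$ outside $\Sigma$. By (1.4), we also get $|g|\le e^{-\varepsilon n}p_n$ on $\Sigma$. By Fourier inversion, $D$ is the transform of $g$. For $g_n=\operatorname{Re}g$, the integral in (4.3) equals $\operatorname{Re}F(s)$, and (4.5) completes the proof. Q.E.D.

**Proof of Theorem 3.1.C.** Choose $\beta\in(\lambda_+,\lambda)$. Take a smooth function $\theta$ with values in $[0,1]$, equal to $0$ on $\Sigma$ and to $1$ outside $[\phi'(\alpha)-1,x_0]$. Put $f_n=-\theta p_n$. Let $\chi=\chi(s)$ vanish near $[\lambda_-,\lambda_+]$ and equal $1$ outside a compact interval $[\alpha',\beta']\subset(\alpha,\beta)$.

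The transform of $p_n$ is $\Theta^n$. By (1.3), for $f=p_n$ and $s\in\{\alpha,\beta\}$, both sides of (4.1) are at most $Ce^{2n\phi(s)}$. For $s\in[\alpha',\beta']$ and $x\ge\phi'(\beta)$ we have

$$e^{nsx}\le e^{n\beta x}e^{n(s-\beta)\phi'(\beta)},$$

and the analogous inequality holds for $x\le\phi'(\alpha)$. Let $\ell_\alpha,\ell_\beta$ be the tangents to $\phi$ at $\alpha,\beta$. Then (4.1) and strict convexity of $\phi$ give

$$\int|G_n|^2(1+|z|^2)\,dt\le C\big(e^{2n\ell_\alpha(s)}+e^{2n\ell_\beta(s)}\big)\le Ce^{2n(\phi(s)-c)},\qquad s\in[\alpha',\beta'].$$

So Lemma 4.1 applies. The function $(1-\theta)p_n+g_n$ is nonnegative, because $\theta=0$ on $\Sigma$. It is supported in $[\phi'(\alpha)-1,x_0]$. Q.E.D.

**Proof of the upper bounds in Theorem 3.1.A and B.** Let $0<\lambda\le\lambda_+$, $y>Y(\lambda)$ and $h=2\pi/y$. Fix a real trigonometric polynomial

$$\Lambda(\tau)=\sum_{j\ne0}c_je^{ijy\tau},\qquad\min\Lambda>-1 .$$

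Write $r=x-x_0$ and $A=I''(x_0)$. Take a smooth function $\theta$ with values in $[0,1]$, supported in $[-\eta,\eta]$ and equal to $1$ on $[-\eta/2,\eta/2]$. Put

$$f_n(x)=p_n(x_0)\,e^{-n\lambda r-nAr^2}\,\theta(r)\,\Lambda(nr).$$

We choose $\eta$ so small that $[x_0-\eta,x_0+\eta]$ lies in the interior of $\Sigma$ and

$$I(x_0)+\lambda r+Ar^2\ge I(x)+Ar^2/4,\qquad|r|\le\eta .$$

By (1.4), after decreasing $\eta$ we also have $p_n+f_n\ge cp_n$.

By continuity of $Y$, there is $0<\rho\le A\eta/4$ such that $[\lambda-3\rho,\lambda+3\rho]\subset(\alpha,\beta)$ and $Y\le y-4\rho$ on this interval. Take $\chi$ equal to $1$ on $\{|s-\lambda|\le\rho,\ |t|\ge y-2\rho\}$ and supported in $\{|s-\lambda|\le2\rho,\ |t|\ge y-3\rho\}$. We check (4.2) on two regions which together cover $\{\chi<1\}$.

*The region $|s-\lambda|\ge\rho$.* For $f=f_n$, the right side of (4.1) is at most $Ce^{2nm(s)}$, where

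$$m(s)=\max_{|r|\le\eta}\big(sx-I(x)-Ar^2/4\big).$$

The continuous function $\tilde\phi-m$ is positive for $s\ne\lambda$ and grows linearly at infinity. So it is at least $c(1+|s|)$ in this region, and the contribution to (4.2) is exponentially small.

*The region $|s-\lambda|\le\rho$, $|t|\le y-2\rho$.* Here we use

$$G_n(z)=p_n(x_0)e^{nzx_0}\sum_{j\ne0}c_j\int e^{n(z-\lambda+ijy)r-nAr^2}\theta(r)\,dr .$$

The factor before the sum has modulus at most $C\sqrt n\,e^{n\phi(s)}$. Since $\rho\le A\eta/4$, replacing $\theta$ by $1$ changes each integral by $O(e^{-cn})$. The resulting Gaussian integral has modulus

$$\sqrt{\frac\pi{nA}}\,\exp\frac{n\big((s-\lambda)^2-(t+jy)^2\big)}{4A}\le Ce^{-3n\rho^2/(4A)} .$$

This proves (4.2).

By Lemma 4.1, $p_n+f_n+g_n$ is the density of $\xi/n$ for some $\xi\in\mathcal C_n$. By (1.4) and dominated convergence,

$$\frac{T_\xi(nx_0)}{T_{S_n}(nx_0)}\to\lambda\int_0^\infty e^{-\lambda\tau}(1+\Lambda)\,d\tau=\frac\lambda{1-e^{-\lambda h}}\int_0^he^{-\lambda\tau}(1+\Lambda)\,d\tau .$$

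Take for $1+\Lambda$ a Fejér kernel of high order centred slightly to the left of $h$, mixed with a small positive constant. The limit is then arbitrarily close to $\lambda h/(e^{\lambda h}-1)$. Finally let $y\downarrow Y(\lambda)$. If $\lambda=\lambda_+$, then $h\to\infty$ and this quantity tends to $0$. Theorem 3.1 is proved. Q.E.D.

## 5. Consequences. The subgaussian case in closed form.

Let $X$ be standard Gaussian, $W=[-1,1]$ and $\psi=\phi-a$, $a>0$. In this case $n$ may be real, and the proofs above are unchanged.

For a modulus $k\in(0,1)$, let $K,K',E$ be the complete elliptic integrals and $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ the Jacobi functions. Let $Z(\zeta)=\int_0^\zeta(\operatorname{dn}^2-E/K)$ be the Jacobi zeta function; see [14, Chapter XXII].

**Theorem 5.1.** For each $a>0$ there is exactly one $k\in(0,1)$ such that

$$a=\frac{\pi K'}{4K}(R^2-1)-\frac{\pi^2}{8K(K-E)},\qquad\text{where }R=\frac{kK}{K-E}.\tag{5.1}$$

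For this $k$ we have $\lambda_\pm=\pm R$, and the graph of $Y$ over $[-R,R]$ is

$$s=R\,(\operatorname{cn}\sigma\operatorname{dn}\sigma+Z(\sigma)\operatorname{sn}\sigma),\qquad Y=\frac{\pi R}{2K}\operatorname{sn}\sigma,\qquad0\le\sigma\le2K.\tag{5.2}$$

Moreover, $R-1\sim\frac2\pi\sqrt{2a}$ as $a\to0$.

**Proof.** Fix $k$ and define $a$ by (5.1). Put

$$\gamma=\frac K{K-E},\qquad B=\frac{\pi\gamma}{2K},\qquad N=Z+\frac{\operatorname{cn}\operatorname{dn}}{\operatorname{sn}} .$$

We use the standard identities $Z'=\gamma^{-1}-k^2\operatorname{sn}^2$, $N'=\gamma^{-1}-\operatorname{sn}^{-2}$, and

$$\operatorname{sn}(\sigma-iK')=\frac1{k\operatorname{sn}\sigma},\qquad Z(\sigma-iK')=N(\sigma)+\frac{i\pi}{2K},\qquad N(\sigma-iK')=Z(\sigma)+\frac{i\pi}{2K}.\tag{5.3}$$

On the rectangle $\Pi=\{0\le\operatorname{Re}\zeta\le2K,\ -K'\le\operatorname{Im}\zeta\le0\}$ define

$$z(\zeta)=\frac{\gamma Z(\zeta)}{\operatorname{sn}\zeta},\qquad w(\zeta)=\frac{iB}{\operatorname{sn}\zeta}.$$

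*1. The conformal map.* The singularities of $z$ at the corners are removable, so $z$ is analytic on $\Pi$. It is real on the upper and vertical sides, with $z(0)=1$ and $z(2K)=-1$. By (5.3), it maps the lower side onto the curve (5.2). This curve is a graph, because for $0<\sigma<2K$

$$(\operatorname{cn}\operatorname{dn}+Z\operatorname{sn})'(\sigma)=\operatorname{cn}\sigma\operatorname{dn}\sigma\,Z(\sigma+K)-\frac EK\operatorname{sn}\sigma<0 .$$

Indeed, $\operatorname{cn}\sigma$ and $Z(\sigma+K)$ have opposite signs.

The maximum principle gives $\operatorname{Im}z>0$ inside $\Pi$. By Hopf's lemma, $z$ is strictly monotone along the other three sides, where it runs through $-R,-1,1,R$. By the argument principle, $z$ maps the interior of $\Pi$ conformally onto the region $\Omega_0^+$ between $(-R,R)$ and the curve (5.2). The upper side corresponds to $W$.

*2. The potential.* The product $wz'$ is analytic on $\Pi$, since $z'(0)=z'(2K)=0$. Differentiation shows that it has the primitive

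$$\mathcal F=\frac{iB\gamma}2\Big[\frac Z{\operatorname{sn}^2}-\frac N\gamma+(\gamma^{-2}-k^2)\zeta\Big].$$

As a function of $z=s+it\in\overline{\Omega_0^+}$, put $V=a+t^2/2+\operatorname{Re}\mathcal F$. Then

$$\Delta V=1,\qquad V_s=\operatorname{Re}w,\qquad V_t=\operatorname{Im}(z-w).$$

On $W$ we have $V=a$ and $V_t=-B/\operatorname{sn}\zeta<0$. On the real intervals $1<|s|<R$ the function $w$ is real, so $V_t=0$. On the curve (5.2), formulas (5.3) give $w=it$ and

$$\operatorname{Re}\mathcal F=-\frac{\pi\gamma^2}{4K}\Big[\frac\pi{2K}\big(k^2\operatorname{sn}^2\sigma-\gamma^{-1}\big)+(k^2-\gamma^{-2})K'\Big]=-\frac{t^2}2-a .$$

So $V$ and $\nabla V$ vanish on this curve.

The harmonic function $V_t$ is bounded above near $z=\pm1$, since its singular parts there are $-B\operatorname{Re}(1/\zeta)$ and $-B\operatorname{Re}(1/(2K-\zeta))$. By the extended maximum principle, $V_t<0$ in $\Omega_0^+$. Hence $V>0$ in $\Omega_0^+$ and on $(-R,R)$. In particular, $a>0$.

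*3. Identification.* Extend $V$ evenly in $t$, and then by zero. Put $\Omega_0=\{V>0\}$ and $u_0=s^2/2-V$. The function $u_0$ is continuous, and it is harmonic in $\Omega_0\setminus W$. It is $C^1$ across the two boundary arcs, and its $t$-derivative has a positive jump across $W$. The four points $\pm1,\pm R$ are removable. So $u_0$ is subharmonic, and therefore admissible.

Every admissible function is at most $u_0$ on $W$ and outside $\Omega_0$, and hence everywhere by the maximum principle. Thus $u=u_0$.

*4. The parameter.* The number $a$ determines $\Omega$, hence $Y(0)/R=\pi/(2K)$, hence $k$. As $k\to0$, we have $R\sim2/k$ and $K'\to\infty$, while the last term in (5.1) is $O(k^{-2})$. So $a\to\infty$.

As $k\to1$, we have $K\to\infty$, while $1-k$, $E-1$ and $K'-\pi/2$ are $O(Ke^{-2K})$. Substitution in (5.1) gives

$$R-1\sim\frac1{K-1},\qquad a\sim\frac{\pi^2}{8(K-1)^2}.$$

Thus every $a>0$ occurs, and the last assertion follows. Q.E.D.

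**Example 5.1.** For $k=1/\sqrt2$ we get $a\approx3.22$ and $R\approx2.60$. Tilting reaches only the level $1$. A truncation of $S_n/n$ achieves the accuracy $e^{-an}$ only from the level $1+\sqrt{2a}\approx3.54$ on. The true threshold $R$ lies strictly between these two.

We now return to the model example of [9].

**Corollary 5.2.** Fix $a>0$, let $R$ and $Y$ be as in Theorem 5.1, and put $\delta^2=e^{-a\lambda_0^2}$. Let $\mathcal D(\lambda_0)$ be the class of r.v. $\eta$ with

$$e^{(1-\delta^2)\lambda^2/2}\le\mathbf Ee^{\lambda\eta}\le e^{\lambda^2/2},\qquad|\lambda|\le\lambda_0 .$$

For fixed $0<x<R$, as $\lambda_0\to\infty$,

$$\inf_{\eta\in\mathcal D(\lambda_0)}T_\eta(x\lambda_0)\sim\frac\kappa{e^\kappa-1}\cdot\frac{e^{-x^2\lambda_0^2/2}}{x\lambda_0\sqrt{2\pi}},\qquad\kappa=\frac{2\pi x}{Y(x)} .$$

For fixed $x>R$ and large $\lambda_0$, some bounded $\eta\in\mathcal D(\lambda_0)$ has $T_\eta(x\lambda_0)=0$.

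**Proof.** Put $n=\lambda_0^2$. If $\eta\in\mathcal D(\lambda_0)$, then $\xi=\sqrt n\,\eta$ satisfies (3.2). This gives the lower bound.

Conversely, by (4.3), the examples of Section 4 satisfy $|\ln\mathbf Ee^{s\xi}-ns^2/2|\le2s^2\delta^2$ on $W$. Put $\eta=\xi\sqrt{(1-\delta^2/2)/n}$. For $|\lambda|\le\lambda_0$, the number $\ln\mathbf Ee^{\lambda\eta}$ lies between the two values

$$(1-\delta^2/2)(1\pm4\delta^2/n)\,\lambda^2/2 .$$

So $\eta\in\mathcal D(\lambda_0)$ for large $n$. Also $T_\eta(x\lambda_0)\le T_\xi(nx)$. Q.E.D.

**Remark 5.1.** In particular, lower bounds valid at all large levels, such as those of [9, Section 5], must be understood with $\lambda_0=\infty$.

## 6. Small error exponents. A universal constant.

The constant $2/\pi$ of Theorem 5.1 does not depend on the law of the summands.

**Theorem 6.1.** Assume (A), fix $b$, and let $\psi=\phi-a$. Then

$$\lambda_+-b\sim\frac2\pi\sqrt{\frac{2a}{\phi''(b)}},\qquad a\to0.\tag{6.1}$$

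**Proof.** Denote by $V_a$ the function $V$ from the proof of Theorem 5.1. For $m>0$ and $0<l<b$ put

$$V^m(z)=ml^2\,V_{a/(ml^2)}\Big(\frac{z-b+l}l\Big),\qquad W_l=[b-2l,b].$$

This function is continuous and nonnegative, and it equals $a$ on $W_l$. It satisfies $\Delta V^m\le m$ everywhere, with equality in $O=\{V^m>0\}\setminus W_l$. By Theorem 5.1, the set $\{V^m>0\}$ reaches along the real axis to $b+d$ and lies in $\{s<b+d\}$, where

$$d\sim\frac2\pi\sqrt{2a/m},\qquad a\to0 .$$

For small $a$ this set lies in the strip $|s-b|<3l$.

First let $m>\phi''(b)$, and choose $l$ so that $\phi''<m$ for $|s-b|\le3l$. Then $V^m-\phi+u$ is subharmonic in $O$ and nonpositive on $\partial O$. So $O\subset\Omega$, and $\lambda_+\ge b+d$.

Next let $0<m<\phi''(b)$, and choose $l$ so that $\phi''>m$ for $|s-b|\le3l$. Fix a smooth function $\theta(s)\ge0$, equal to $1$ for $s\le b-2l$ and to $0$ for $s\ge b$. For small $a$, the function $\phi-V^m-a\theta$ is subharmonic and admissible. It equals $\phi$ for $s\ge b+d$, so $\lambda_+\le b+d$.

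Letting $m\to\phi''(b)$ from both sides proves (6.1). Q.E.D.

**Remark 6.1.** Write $\epsilon=e^{-an}$ for the relative error, and let first $n\to\infty$ and then $a\to0$. By (6.1), inversion remains possible beyond the last tilted mean $n\phi'(b)$ for

$$(1+o(1))\,\frac2\pi\sqrt{2\ln(1/\epsilon)}$$

standard deviations $\sqrt{n\phi''(b)}$ of the tilted sum, and no further.

## 7. Concluding remarks.

The domain $\Omega$ answers both parts of the question of Section 1. Its extent along the real axis gives the range of inversion. Its height gives the constant: the worst-case laws of Section 4 imitate, near the level $n\phi'(\lambda)$, a lattice law of span $2\pi/Y(\lambda)$.

The results are asymptotic, and they concern a finite window with an exponentially small error. We have not treated the question of [9] about a fixed $\delta$ on the whole line. It would be interesting to find the rate of decay in Theorem 3.1.B, and an analogue of Theorem 3.1 for random vectors.
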